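# Tighter Discretisation Margins and Near-Optimal Sampling for Data-driven Barrier Certificates of Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how finely the trajectories of an unknown continuous-time system must be sampled, without noise, to learn a barrier certificate with a probabilistic guarantee. Rickard, Abate and Margellos obtain such a guarantee by tightening the barrier condition in proportion to the sampling period $\bar t$, using four regularity constants. We prove the same guarantee using only a Lipschitz constant $L_f$ of the dynamics, whenever $L_f\bar t<2\pi$. For $L_f\bar t\le1$, our condition is weaker than theirs. In that range, a rectifier at the output of the certificate also reduces their tightening to order $\bar t^{\,2}$, provided the certificate separates the initial and unsafe sets by a gap of that order. For trajectories with speed at most $V$ and clearance $\gamma\le V/(4L_f)$ over a horizon $T$, about $\frac T2\sqrt{L_fV/\gamma}$ samples per trajectory suffice, whereas the earlier condition can require more than $T^2L_fV/\gamma$. In the worst case over such systems, and as the clearance and the risk tend to zero, our sampling rate is optimal among uniform grids, and our total number of measurements is within a factor $\sqrt2$ of that of any adaptive, randomised verifier.

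## I. Introduction

Safety requirements apply at every instant, but data are recorded at finitely many. A data-driven proof of safety must therefore account both for the trajectories that were not sampled and for the times that were not observed. Barrier certificates [1] reduce safety to inequalities on a scalar function of the state, and can be learned from state pairs [2] or from whole trajectories [3]; see [4] for a survey.

Unseen trajectories can be handled by sample compression [5], for instance through the pick-to-learn scheme [6]. The underlying risk bound is now known to be tight [7]. For unobserved times, Rickard, Abate and Margellos [8] impose a finite-difference barrier condition, tightened by

$$d=\bar t\,M_f(M_BL_f+M_fL_B).\tag{1}$$

Here $M_f$ and $L_f$ are a norm bound and a Lipschitz constant for the dynamics, and $M_B$ and $L_B$ are those for the gradient of the certificate. Their main result [8, Theorem 2] is a probably approximately correct (PAC) guarantee for new continuous trajectories. It leaves open whether this much tightening, and the sampling rate it entails, are necessary.

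When the model is known, Breeden, Garg and Panagou [9] derive inter-sample margins for control barrier functions. They localise the margins to reachable sets, gain a factor of two, and obtain a loss of safe set that is quadratic in the time step. Their work is the precedent for the corresponding features of our results. Without a model, Alvarez et al. [10] extend conformal prediction regions between sampling times, using a speed bound that is known or is calibrated under a stochastic dominance assumption. Their setting is more general than ours, and their inflation is of first order in the time step. Liu et al. [11] give minimax bounds for a different task, that of approximating a reachable set from sampled endpoints.

We assume noise-free samples and a known $L_f$, and make the following contributions.

- We prove the guarantee of [8] for $L_f\bar t<2\pi$ and any continuously differentiable template, without using $M_f$, $M_B$, $L_B$ or a Lipschitz Lie derivative (Theorem 2).
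- When $M_B$ and $L_B$ are available, we give a closed-form tightening. For $L_f\bar t\le1$ it is at most $7d/12$, and it cannot be reduced if consecutive samples are within $2M_B/L_B$ of each other. Under a condition on the gap between the initial and unsafe sets, a rectified certificate needs only $\bar td/(6T)$ in the same range (Theorem 3).
- For clearance $\gamma\le V/(4L_f)$, we reduce the worst-case number of samples per trajectory to the order of the square root of that required by (1). We prove lower bounds that match asymptotically on uniform grids, and up to a factor $\sqrt2$ for arbitrary verifiers (Theorem 4).

The statistical tools are those of [5], [6]. What is new is the treatment of time.

*Notation.* Norms and distances are Euclidean, and $a_+=\max\{a,0\}$. We write $B\models\psi$ when $B$ satisfies the condition $\psi$. Collections of samples are multisets, and all maps and events are assumed measurable.

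## II. Safety and Barrier Certificates

We adopt the setting of [8]. Let $X\subset\mathbb R^n$ be bounded, with disjoint nonempty initial and unsafe subsets $X_I$ and $X_U$. A trajectory $\xi=\{x(t)\}_{t\in[0,T]}$ solves

$$\dot x(t)=f(x(t)),\qquad x(0)\in X_I,$$

and remains in $X$.

**Assumption 1 (Lipschitz Dynamics).** A constant $L_f>0$ is known such that $\|f(x)-f(y)\|\le L_f\|x-y\|$ for all $x,y\in X$.

Fix times $0=t_0<\dots<t_M=T$. The discretised trajectory is $\tilde\xi=(x_0,\dots,x_M)$, where $x_k=x(t_k)$. We set

$$h_k=t_k-t_{k-1},\qquad \bar t=\max_kh_k,\qquad v_k=\frac{x_k-x_{k-1}}{h_k}.$$

**Property 1 (Safety).** A trajectory is safe if $x(t)\notin X_U$ for all $t\in[0,T]$.

For $B\in C^1(\mathbb R^n)$, let $b_I=\sup_{X_I}B$, $b_U=\inf_{X_U}B$ and $c(B)=(b_U-b_I)/T$. The barrier conditions are

$$\psi^s:\quad B\le0\text{ on }X_I\ \text{ and }\ B>0\text{ on }X_U,$$

$$\psi^\Delta(\xi):\quad \nabla B(x(t))\cdot\dot x(t)<c(B)\ \text{ for all }t\in[0,T].$$

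**Proposition 1 (Barrier Certificate [8]).** If $B\models\psi^s\wedge\psi^\Delta(\xi)$, then $\xi$ is safe.

*Proof.* We have $x(0)\notin X_U$ and $c(B)\ge0$. For $t>0$, integration gives $B(x(t))<b_I+c(B)t\le b_U$. ∎

## III. Data-Driven Guarantees

Let the initial state have an arbitrary law $\mathbb P$ on $X_I$. We use the same symbol for the induced laws of $\xi$ and $\tilde\xi$. The data are $N$ independent discretised trajectories.

### A. The Discrete-Time Case

A compression map $\mathsf C$ assigns to each finite multiset $U$ a sub-multiset $\mathsf C(U)$. It is *preferent* if $\mathsf C(U)\subseteq U'\subseteq U$ implies $\mathsf C(U')=\mathsf C(U)$.

**Theorem 1 (Compression Bound [5, Theorem 4]).** Fix $\beta\in(0,1)$. For $k<N$, let $\varepsilon(k,\beta,N)$ be the unique root in $(0,1)$ of

$$\frac\beta N\sum_{j=k}^{N-1}\frac{\binom jk}{\binom Nk}(1-\varepsilon)^{j-N}=1,\tag{2}$$

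and let $\varepsilon(N,\beta,N)=1$. If $\mathsf C$ is preferent and $\mathcal D\sim\mathbb P^N$, then with probability at least $1-\beta$,

$$\mathbb P\{\tilde\xi:\mathsf C(\mathsf C(\mathcal D)\cup\{\tilde\xi\})\ne\mathsf C(\mathcal D)\}\le\varepsilon(|\mathsf C(\mathcal D)|,\beta,N).$$

This risk level is no larger than the one used in [8]; see Appendix II. To pass to continuous time, [8] enforces

$$\max_k\frac{B(x_k)-B(x_{k-1})}{h_k}<c(B)-d,\tag{3}$$

with $d$ as in (1).

### B. The Continuous-Time Case

We replace the global constants in (3) by information contained in each pair of consecutive samples. Define $\rho$ on $(0,2\pi)$ by

$$\rho(\lambda)=\begin{cases}\dfrac{\lambda}{1-e^{-\lambda}}-1,&0<\lambda\le1,\\[2mm] \big(1+\tan\frac\lambda4\big)\big(1+\rho(\frac\lambda2)\big)-1,&1<\lambda<2\pi.\end{cases}\tag{4}$$

The recursion has at most three steps. We show in Appendix I that

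$$\rho(\lambda)\le\frac\lambda2+\frac{\lambda^2}{12}\le\frac{7\lambda}{12}\qquad(0<\lambda\le1).\tag{5}$$

Write $\rho_k=\rho(L_fh_k)$.

**Lemma 1 (Inter-Sample Enclosure).** Let Assumption 1 hold and let $L_fh_k<2\pi$. For $s\in[0,1]$ and $t=t_{k-1}+sh_k$,

$$\|\dot x(t)-v_k\|\le\rho_k\|v_k\|,\tag{6}$$

$$\|x(t)-x_{k-1}-sh_kv_k\|\le s(1-s)\rho_kh_k\|v_k\|.\tag{7}$$

**Remark 1.** The case $v_k=0$ is Yorke's theorem that nonconstant periodic orbits have period at least $2\pi/L_f$ [12]. As in the proof of that theorem in [13], we apply the Lipschitz condition to the difference between a trajectory and a time shift of it. A rotation of period $h_k$ shows that no finite $\rho_k$ works when $L_fh_k\ge2\pi$.

Let $E_k$ be the union, over $s\in[0,1]$, of the closed balls with centre $x_{k-1}+sh_kv_k$ and radius $s(1-s)\rho_kh_k\|v_k\|$. We denote by $\psi_E^\Delta(\tilde\xi)$ the condition

$$\max_k\ \max_{y\in E_k}\Big\{\nabla B(y)\cdot v_k+\rho_k\|v_k\|\,\|\nabla B(y)\|\Big\}<c(B).\tag{8}$$

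It involves only the certificate, the known sets, the samples and $L_f$.

Let $\{B_\theta\}_{\theta\in\Theta}$ be a family of $C^1$ functions satisfying $\psi^s$. We call a loss $\ell$ *admissible* if $\ell(\theta,\tilde\xi)<0$ implies $B_\theta\models\psi_E^\Delta(\tilde\xi)$.

**Theorem 2 (Continuous-Time Guarantees).** Let Assumption 1 hold, let $L_f\bar t<2\pi$, and fix $\beta\in(0,1)$. Let $B_N$ and $\mathcal C_N$ be returned by Algorithm 1 below, run with an admissible loss. Then

$$\mathbb P^N\Big\{\mathbb P\{\xi:B_N\not\models\psi^s\wedge\psi^\Delta(\xi)\}\le\varepsilon(|\mathcal C_N|,\beta,N)\Big\}\ge1-\beta.$$

By Proposition 1, the same bound applies to the probability of an unsafe trajectory. Lemma 1 and Theorems 2–4 are proved in the Appendix.

### C. Explicit Tightening

Condition (8) can be enforced without maximising over $E_k$. Suppose that $\|\nabla B\|\le M_B$ and that $\nabla B$ is $L_B$-Lipschitz on $\mathbb R^n$. Define

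$$d_k=M_B\rho_k\|v_k\|+\max\Big\{\frac12,\frac{1+\rho_k}4\Big\}L_Bh_k\|v_k\|^2,$$

and consider the condition

$$\max_k\Big\{\frac{B(x_k)-B(x_{k-1})}{h_k}+d_k\Big\}<c(B).\tag{9}$$

**Theorem 3 (Tightening).** Let Assumption 1 hold, let $L_f\bar t<2\pi$, and let $B\models\psi^s$ have constants $M_B,L_B$ as above.

1. Condition (9) implies (8).
2. Suppose that $L_f\bar t\le1$ and $\|f\|\le M_f$, with $M_f>0$. Then $d_k\le\frac7{12}\frac{\|v_k\|}{M_f}d\le\frac7{12}d$. In particular, (3) implies (9).
3. Under the hypotheses of part 2, set
$$d'=\frac{\bar t\,d}{6T},\qquad \hat B=\Big(B-b_U+\frac{\bar t\,d}{48}\Big)_+^2,$$
and suppose that $d'\le c(B)$. Then $\hat B\models\psi^s$. If $B$ satisfies (3) with $d'$ in place of $d$, then $\hat B\models\psi_E^\Delta(\tilde\xi)$.
4. The tightening in (9) is sharp in the following sense. Fix a uniform grid of step $h\le1/L_f$, and numbers $M_B,\nu,\delta>0$ and $L_B\ge0$ with $L_Bh\nu\le2M_B$. There are a scalar system with a single trajectory $\xi$, and a function $B\models\psi^s$ with these constants, such that $\|v_M\|=\nu$, condition (9) holds with $d_M-\delta$ in place of $d_M$, and $B\not\models\psi^\Delta(\xi)$.

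Part 4 shows that a first-order tightening is unavoidable in (9) if $B$ itself must satisfy $\psi^\Delta$. Part 3 avoids this by certifying $\hat B$, which is flat along every accepted trajectory. On a uniform grid, $d'=d/(6M)$.

## IV. Certificate Synthesis

### A. Synthesis Algorithm

We use the pick-to-learn loop of [6]. Let $\mathcal T$ be any deterministic training routine that maps a finite list of discretised trajectories to a parameter in $\Theta$. It need not converge or achieve a negative loss. Warm starts are allowed, since earlier iterates are functions of the list.

**Algorithm 1 (Certificate and Compression Set).**

1. Let $\mathcal C$ be the empty list, and set $\theta\leftarrow\mathcal T(\mathcal C)$.
2. While some $\tilde\xi\in\mathcal D\setminus\mathcal C$ has $\ell(\theta,\tilde\xi)\ge0$:
   - append to $\mathcal C$ the element of $\mathcal D\setminus\mathcal C$ with the largest loss, breaking ties lexicographically;
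   - set $\theta\leftarrow\mathcal T(\mathcal C)$.
3. Return $B_N=B_\theta$ and $\mathcal C_N=\mathcal C$.

The loop stops after at most $N$ rounds. Samples that cannot be certified, including unsafe ones, end up in $\mathcal C_N$ and are thereby counted in the risk.

### B. Choice of Loss

Subtracting $c(B_\theta)$ from the left side of (8), or from any upper bound on it, gives an admissible loss. By Theorem 3, so does subtracting it from the left side of (9).

For the rectified template $\hat B_\theta$, under the hypotheses of part 3, an admissible loss is

$$\ell(\theta,\tilde\xi)=\max_k\frac{B_\theta(x_k)-B_\theta(x_{k-1})}{h_k}-c(B_\theta)+d'.$$

This is the trajectory loss of [8] with a smaller threshold. In every case $\psi^s$ must hold on the whole of $X_I$ and $X_U$. Checking this requires no trajectory data.

## V. Measurement Complexity and Comparison

We first record a limitation of (3) that no choice of certificate removes.

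**Proposition 2 (Sampling Required by (3)).** If $B\models\psi^s$ and (3) holds for $\tilde\xi$, then

$$L_fM_f\,\bar t\,T<\operatorname{dist}(x(T),X_U).$$

*Proof.* Summing (3) over the grid gives $B(x_M)<b_I+(c(B)-d)T=b_U-dT$. We also have $b_U\le B(x_M)+M_B\operatorname{dist}(x_M,X_U)$ and $d\ge\bar tM_fM_BL_f$. Combining these and dividing by $M_B>0$ proves the claim. ∎

If $L_f\bar t>1$, then (3) forces $\operatorname{dist}(x(T),X_U)>M_fT$, and safety already follows from the speed bound. Parts 2–4 of Theorem 3 therefore cover the sampling periods at which (3) is informative.

We now compare against all verification methods. Fix $L_f,T,V,\gamma>0$ and $\varepsilon_0,\beta\in(0,1)$. An *instance* is a tuple $(X,X_I,X_U,f,\mathbb P)$ satisfying Assumption 1. It is *regular* if every trajectory has speed at most $V$ and stays at distance at least $\gamma$ from $X_U$.

A *verifier* is told everything except $f$. In one measurement it chooses $x(0)\in X_I$ and $t\in[0,T]$, and receives $x(t)$. Its choices may be adaptive and random. It is *correct* if:

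- it accepts every regular instance with probability one; and
- it accepts with probability at most $\beta$ every instance in which unsafe trajectories have probability greater than $\varepsilon_0$.

Set

$$\eta=\frac{L_f\gamma}V,\qquad M^\star=T\sqrt{\frac{L_fV}\gamma},\qquad N^\star=\frac{\ln\beta}{\ln(1-\varepsilon_0)}.$$

**Theorem 4 (Measurement Complexity).** Suppose that $\eta\le1/4$.

1. Take a uniform grid with $M\ge\frac12(1+\sqrt\eta/6)M^\star$ intervals. There is a smooth $B$, depending only on $X_U$ and the parameters, that satisfies $\psi^s\wedge\psi_E^\Delta(\tilde\xi)$ for every trajectory of every regular instance. Checking these conditions on $\lceil N^\star\rceil$ independent trajectories is a correct verifier, in any dimension, with $(M+1)\lceil N^\star\rceil$ measurements.
2. If $M\le\frac12\sqrt{1-\eta/2}\,M^\star$, then no verifier that measures only at multiples of $T/M$ is correct, however many trajectories it uses.
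3. If a correct verifier makes at most $Q$ measurements on every regular instance, then
$$Q\ge\Big\lfloor\sqrt{(1-\eta/2)/8}\;M^\star\Big\rfloor N^\star.$$

Parts 2 and 3 hold already for $n=2$, even if the verifier is promised that $\|f\|\le V$.

As $\eta\to0$, the thresholds in parts 1 and 2 have ratio tending to one. If also $M^\star,N^\star\to\infty$, the smallest count in part 1 is $\sqrt2+o(1)$ times the bound in part 3. These are worst-case statements over instances, including their domains. A particular system may need fewer measurements.

For a comparison with [8], consider the oscillator

$$\dot x=L_f\begin{pmatrix}0&-1\\1&0\end{pmatrix}x,$$

with $X_I$ and $X_U$ the circles about the origin of radii $V/L_f$ and $V/L_f+\gamma$. This instance is regular and has $M_f\ge V$. Since $\bar t\ge T/M$, Proposition 2 shows that (3) requires $M>(M^\star)^2$, for every grid and every certificate.

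The table evaluates these bounds at $L_f=V=1$, $\gamma=0.01$ and $T=100$. No simulation is involved.

| Statement | Intervals per trajectory |
|---|---|
| Necessary for condition (3) of [8], on the oscillator | more than $10^6$ |
| Sufficient for condition (8), on every regular instance | $509$ |
| Necessary for any correct verifier on a uniform grid | at least $499$ |

## VI. Conclusion

For $L_f\bar t<2\pi$, a Lipschitz constant of the dynamics is enough to turn noise-free samples into a continuous-time PAC barrier certificate. At small clearance, the resulting sampling rate is asymptotically optimal among uniform grids, in the worst case. We have not determined the sharp tightening for $1<L_f\bar t<2\pi$, nor whether an adaptive verifier can gain the remaining factor $\sqrt2$.

## Appendix

### I. Proof of Lemma 1

**Step 1: properties of $\rho$.** For $u=\lambda/2\le1/2$ we have $\rho(\lambda)=u+u\coth u-1$. Comparing power series gives

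$$\sinh u-u\le u\cosh u-\sinh u\le\tfrac{u^2}3\sinh u.$$

Dividing by $\sinh u\in(0,1)$ yields (5), together with

$$\rho(\lambda)\ge\sinh(\lambda/2)\qquad(0<\lambda\le1).\tag{10}$$

From now on write $\mu=\lambda/4$. We claim that

$$\rho(\lambda)\ge2\tan\mu\qquad(0<\lambda<2\pi).\tag{11}$$

For $\lambda\le1$, this follows from (10) and

$$2\tan\mu\le\frac{2\mu}{1-\mu^2/2}\le2\mu+\tfrac43\mu^3\le\sinh2\mu.$$

For $\lambda>1$, induction along the recursion (4) gives

$$\rho(\lambda/2)\ge2\tan(\mu/2)\ge\sin\mu\ge\frac{\tan\mu}{1+\tan\mu}.$$

Hence $\rho(\lambda)=\tan\mu+(1+\tan\mu)\rho(\lambda/2)\ge2\tan\mu$.

**Step 2: halving an interval.** Consider any piece of trajectory, parametrised by $[0,h]$, with $\lambda=L_fh<2\pi$. Let $v$, $v_-$ and $v_+$ be its mean velocities over the whole interval, the first half and the second half. We prove that

$$\|v_\pm-v\|\le\tan\mu\,\|v\|,\tag{12}$$

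$$\|v_\pm-v\|+\rho(\lambda/2)\|v_\pm\|\le\rho(\lambda)\|v\|.\tag{13}$$

For $t\in[0,h/2]$, put $w(t)=\frac2h\big(x(t+h/2)-x(t)\big)$. Then $w(0)=v_-$, $w(h/2)=v_+$ and $\|\dot w\|\le L_f\|w\|$. If $w$ vanishes somewhere, it vanishes identically by Grönwall's inequality, and both claims are trivial.

Otherwise write $w=Re$, with $R>0$ and $\|e\|=1$. Since $\dot e\perp e$,

$$(\dot R/R)^2+\|\dot e\|^2\le L_f^2.$$

Let $2\alpha=\ln(\|v_+\|/\|v_-\|)$, and let $2\varphi$ be the angle between $v_-$ and $v_+$. Then $2\alpha=\int\dot R/R$ and $2\varphi\le\int\|\dot e\|$. The triangle inequality in $\mathbb R^2$ shows that $z=\alpha+i\varphi$ satisfies $|z|\le\mu<\pi/2$.

Put $G^2=\|v_-\|\|v_+\|$. As $v=(v_-+v_+)/2$, the law of cosines gives

$$\|v\|^2=G^2(\cosh^2\alpha-\sin^2\varphi)=G^2|\cosh z|^2,$$

$$\|v_\pm-v\|^2=G^2(\sinh^2\alpha+\sin^2\varphi)=G^2|\sinh z|^2.$$

Also $\|v_\pm\|=G\exp(\pm\alpha)$. The Taylor coefficients of $\tan$ are the absolute values of those of $\tanh$, so $|\tanh z|\le\tan\mu$. This proves (12). For $\lambda>1$, (13) follows from (12), the triangle inequality and (4).

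Now let $\lambda\le1$, so that $\mu\le1/4$. Put $a=|\alpha|\le\mu$ and $r=\rho(\lambda/2)$. We have $\sin^2\varphi\le\mu^2-a^2$, and $\sinh^2a-a^2$ increases with $a$. Therefore

$$|\sinh z|\le\sinh\mu,\qquad|\cosh z|^2\ge D(a):=\cosh^2a+a^2-\mu^2.$$

The left side of (13) is thus at most $g(a)\|v\|$, where

$$g(a)=\frac{\sinh\mu+r\exp(a)}{\sqrt{D(a)}}.$$

By (10), $r\ge\sinh\mu$, so the logarithmic derivative of the numerator is at least $1/2$. That of the denominator is at most $1/2$, because on $[0,1/4]$

$$D'(a)=\sinh2a+2a\le4.1a\le\tfrac{15}{16}+2a^2\le D(a).$$

Consequently

$$g(a)\le g(\mu)=(1+\tanh\mu)(1+r)-1=\rho(\lambda).$$

The last equality uses $1+\tanh\mu=2/(1+e^{-\lambda/2})$. This proves (13).

**Step 3: velocity.** Fix $t\in[0,h]$, and take nested dyadic subintervals of lengths $2^{-j}h$ containing $t$. Let $u_j$ be their mean velocities, so that $u_0=v$ and $u_j\to\dot x(t)$. By (13),

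$$\|u_{j+1}-u_j\|\le\rho(2^{-j}\lambda)\|u_j\|-\rho(2^{-j-1}\lambda)\|u_{j+1}\|.$$

Summing over $j$ gives (6).

**Step 4: position.** We prove (7) for dyadic $s$ by induction on its denominator, for all pieces of trajectory simultaneously. The cases $s=0,1$ are trivial. By time reversal we may assume $s\le1/2$. The induction hypothesis on the first half, at parameter $2s$, gives

$$\begin{aligned}\|x(sh)-x(0)-shv\|&\le sh\|v_--v\|+s(1-2s)h\,\rho(\lambda/2)\|v_-\|\\&=sh\Big[(1-2s)\big(\|v_--v\|+\rho(\lambda/2)\|v_-\|\big)+2s\|v_--v\|\Big]\\&\le s(1-s)h\,\rho(\lambda)\|v\|.\end{aligned}$$

The last line uses (11), (12) and (13). Continuity extends the bound to all $s$. ∎

### II. Proof of Theorem 2

For $t\in[t_{k-1},t_k]$, Lemma 1 gives $x(t)\in E_k$ and

$$\nabla B(x(t))\cdot\dot x(t)\le\nabla B(x(t))\cdot v_k+\rho_k\|v_k\|\,\|\nabla B(x(t))\|.$$

Thus $\psi_E^\Delta(\tilde\xi)$ implies $\psi^\Delta(\xi)$. Let $\theta_N$ be the returned parameter. Since $B_N\models\psi^s$ and the loss is admissible, it suffices to bound $\mathbb P\{\ell(\theta_N,\tilde\xi)\ge0\}$.

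We argue as in [6]. Let $\mathsf C(U)$ be the multiset selected by Algorithm 1 on input $U$, and suppose that $\mathsf C(U)\subseteq U'\subseteq U$. By induction on the rounds, the run on $U'$ makes the same selections in the same order as the run on $U$, and stops with the same parameter. Indeed, each selected sample is still available and is still the first maximiser. Hence $\mathsf C$ is preferent.

Suppose now that $\mathsf C(\mathcal C_N\cup\{\tilde\xi\})=\mathcal C_N$. By the preceding paragraph, the runs on $\mathcal C_N\cup\{\tilde\xi\}$, on $\mathcal C_N$ and on $\mathcal D$ all return $\theta_N$. The first of them stops with a copy of $\tilde\xi$ unselected, so $\ell(\theta_N,\tilde\xi)<0$. A nonnegative loss therefore forces a change of compression, and Theorem 1 completes the proof. ∎

*Comparison of risk levels.* Let $a_j$ denote the summand in (2). For $k<N$, the level in [8] is the root $\bar\varepsilon\ge k/N$ of

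$$\frac\beta{2N}\sum_{j=k}^{N-1}a_j+\frac\beta{6N}\sum_{j=N+1}^{4N}a_j=1.$$

At $\bar\varepsilon$ we have $a_N=1$ and $a_{j+1}/a_j=(1-\bar\varepsilon)\frac{j+1}{j+1-k}\le1$ for $j\ge N$. The second term is therefore less than $1/2$, so the left side of (2) exceeds one at $\bar\varepsilon$. That side increases with $\varepsilon$, and hence $\varepsilon(k,\beta,N)<\bar\varepsilon$.

### III. Proof of Theorem 3

Write $y_s=x_{k-1}+sh_kv_k$, and let $y\in E_k$ lie in the ball with parameter $s$.

**Part 1.** The difference quotient of $B$ equals $\int_0^1\nabla B(y_r)\cdot v_k\,dr$. Since $\int_0^1|s-r|\,dr=\frac12-s(1-s)$,

$$\begin{aligned}\nabla B(y)\cdot v_k-\frac{B(x_k)-B(x_{k-1})}{h_k}&\le L_B\|v_k\|\int_0^1\|y-y_r\|\,dr\\&\le L_Bh_k\|v_k\|^2\Big[\tfrac12+(\rho_k-1)s(1-s)\Big].\end{aligned}$$

The bracket is at most $\max\{\frac12,\frac{1+\rho_k}4\}$. Adding $\rho_k\|v_k\|\|\nabla B(y)\|\le M_B\rho_k\|v_k\|$ proves the claim.

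**Part 2.** By (5), $\rho_k\le\frac7{12}L_fh_k<1$. Also $\|v_k\|\le M_f$. Hence

$$d_k\le h_k\|v_k\|\big(\tfrac7{12}M_BL_f+\tfrac12L_BM_f\big)\le\tfrac7{12}\tfrac{\|v_k\|}{M_f}d.$$

**Part 3.** Let $\kappa=b_U-\bar td/48$. The hypothesis $d'\le c(B)$ reads $b_U-b_I\ge\bar td/6$, so $b_I<\kappa<b_U$. Therefore $\hat B=(B-\kappa)_+^2$ is $C^1$, satisfies $\psi^s$, and has $c(\hat B)>0$.

Summing (3), with $d'$ in place of $d$, gives for every $k\ge0$

$$B(x_k)\le b_I+(c(B)-d')t_k\le b_U-\bar td/6.$$

The derivative of $s\mapsto B(y_s)$ is $L_Bh_k^2\|v_k\|^2$-Lipschitz. This function therefore exceeds its linear interpolant by at most $\frac12s(1-s)L_Bh_k^2\|v_k\|^2$. Adding $M_B\|y-y_s\|$ and using part 2, we obtain

$$B(y)\le\max\{B(x_{k-1}),B(x_k)\}+\frac{h_kd_k}4\le b_U-\frac{\bar td}6+\frac{7\bar td}{48}=\kappa.$$

So $\nabla\hat B=0$ on every $E_k$, and (8) holds for $\hat B$.

**Part 4.** Take $f(x)=L_fx$ and $X_I=\{x_0\}$, with $x_0>0$ scaled so that $v_M=\nu$. Write $\rho=\rho(L_fh)$. Then $0<v_k<\nu$ for $k<M$, and $\dot x(T)=(1+\rho)\nu$ by (4). Define $B$ by

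$$B(x_0)=0,\qquad B'(y)=M_B-L_B\min\{(x_M-y)_+,\,h\nu\}.$$

The function $B'$ is $L_B$-Lipschitz, and $|B'|\le M_B$ because $L_Bh\nu\le2M_B$. At time $T$, the derivative of $B$ along the trajectory is $c^*=M_B(1+\rho)\nu$.

The term $k=M$ on the left of (9) equals

$$\nu\big(M_B-\tfrac12L_Bh\nu\big)+M_B\rho\nu+\tfrac12L_Bh\nu^2=c^*.$$

For $k<M$, the corresponding term equals

$$v_k(M_B-L_Bh\nu)+M_B\rho v_k+\tfrac12L_Bhv_k^2\le M_B(1+\rho)v_k<c^*.$$

Once $d_M$ is reduced by $\delta$, all the terms lie below some $c\in(0,c^*)$. Since $B(y)\to\infty$ as $y\to\infty$, there is $u>x_0$ with $B(u)=cT$. Set $X_U=\{u\}$ and $X=[x_0,\max\{u,x_M\}]$. Then $B\models\psi^s$ and $c(B)=c$. The weakened condition holds, but $\psi^\Delta$ fails at time $T$. ∎

### IV. Proof of Theorem 4

**Part 1.** The step $h=T/M$ satisfies

$$h\le\frac{2\sqrt{\gamma/(L_fV)}}{1+\sqrt\eta/6},\qquad L_fh\le2\sqrt\eta\le1.$$

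By (5),

$$r:=\tfrac12\rho(L_fh)hV\le\tfrac14L_fVh^2\Big(1+\frac{L_fh}6\Big)\le\gamma\,\frac{1+\sqrt\eta/3}{(1+\sqrt\eta/6)^2}<\gamma.$$

Choose a smooth $B$ that equals one on $X_U$ and vanishes wherever $\operatorname{dist}(\cdot,X_U)\ge(\gamma-r)/2$.

In a regular instance, each ball forming $E_k$ has diameter at most $r$. By (7), it contains a point of the trajectory. Hence $E_k$ is at distance at least $\gamma-r$ from $X_U$, and $\nabla B=0$ on $E_k$. Moreover, $B=0$ on $X_I$ and $c(B)=1/T$. Thus $\psi^s$ and (8) hold.

In an arbitrary instance, these two conditions imply that the trajectory is safe. If unsafe trajectories have probability greater than $\varepsilon_0$, the verifier therefore accepts with probability at most $(1-\varepsilon_0)^{\lceil N^\star\rceil}\le\beta$.

**A family of instances.** The lower bounds adapt the method of indistinguishable perturbations from information-based complexity [14]. Set $W=V(1-\eta/2)$ and $A=L_fW$. Call $q\in C^1([0,T])$ a *profile* if

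$$q(0)=0,\qquad|q|\le\gamma/2,\qquad\dot q^2\le A\gamma,\qquad\dot q\text{ is }A\text{-Lipschitz}.$$

Given profiles $q_1,\dots,q_J$, put $y_j=j(2\gamma+2V/L_f)$. Let $X$ be the union of the *lanes* $[0,WT]\times[y_j-\gamma,y_j+\gamma]$. On lane $j$, define

$$f(u,y)=\big(W,\ \dot q_j(u/W)\big).$$

Then $\|f\|^2\le W^2+L_fW\gamma\le V^2$. The field is $L_f$-Lipschitz on each lane. It is also $L_f$-Lipschitz across lanes, since they are at least $2V/L_f$ apart.

Let $\mathbb P$ be uniform on $X_I=\{(0,y_j)\}_{j\le J}$. The trajectory in lane $j$ is $(Wt,\,y_j+q_j(t))$.

Suppose that $q_j(\tau)=-\gamma/2$ and $\dot q_j(\tau)=0$. We claim that every trajectory stays at distance at least $\gamma$ from the point

$$o_j(\tau)=(W\tau,\ y_j+\gamma/2).$$

This is clear for the other lanes. In lane $j$, the vertical separation $\sigma=\gamma/2-q_j(t)$ satisfies $\sigma\ge\gamma-\frac A2(t-\tau)^2$. Using $\sigma^2\ge\gamma^2+2\gamma(\sigma-\gamma)$, the squared distance is at least

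$$\gamma^2+(W^2-A\gamma)(t-\tau)^2\ge\gamma^2.$$

The last inequality holds because $L_f\gamma=\eta V\le W$.

**Part 2.** Here $h=T/M$ satisfies $4\gamma/h^2\le A$. Take $J=1$, and define

$$q(t)=-2\gamma\,t(h-t)/h^2\ \text{ on }[0,h],\qquad q(t+h)=-q(t).$$

Both $q$ and $-q$ are profiles. Let $X_U=\{o_1(h/2)\}$. The instance with profile $q$ is regular, while the trajectory with profile $-q$ is unsafe. The two trajectories agree at every multiple of $h$. A verifier restricted to those times accepts both instances with the same probability, and so is not correct.

**Part 3.** Put $w=\sqrt{8\gamma/A}$ and

$$m=\lfloor T/w\rfloor=\big\lfloor\sqrt{(1-\eta/2)/8}\;M^\star\big\rfloor.$$

We may assume $m\ge1$. Define $\omega$ on $[0,w]$ by $\omega(0)=\dot\omega(0)=0$ and $\ddot\omega=A,-A,-A,A$ on the four successive quarters. Then $\omega$ and $\dot\omega$ also vanish at $w$. Moreover, $0\le\omega\le\omega(w/2)=\gamma/2$ and $\dot\omega^2\le A\gamma/2$.

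Divide $[0,mw]$ into $m$ cells of length $w$. In the *base instance*, each of the $J$ profiles equals a translate of $-\omega$ on every cell, and is zero after time $mw$. Let $X_U$ consist of the points $o_j(\tau)$, for all lanes $j$ and all cell midpoints $\tau$. The base instance is regular.

Flipping the sign of a profile on one cell gives another profile, whose trajectory hits $X_U$. The trajectory is unchanged outside the interior of that cell.

Fix $p\in(\varepsilon_0,1)$ and form a random instance as follows. Independently in each lane, with probability $p$, flip one uniformly chosen cell.

Condition on the verifier's random seed. Almost surely it accepts the base instance after at most $Q$ measurements. Let $n_j\le m$ be the number of cells of lane $j$ whose interiors it measures in that run, so that $\sum_jn_j\le Q$. By Bernoulli's inequality, the probability that none of these cells is flipped is

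$$\prod_j\Big(1-\frac{pn_j}m\Big)\ge\prod_j(1-p)^{n_j/m}\ge(1-p)^{Q/m}.$$

On this event the verifier receives the same answers as on the base instance, and accepts.

On the other hand, correctness bounds the acceptance probability by $\beta$ whenever more than $\varepsilon_0J$ lanes contain a flip. Therefore

$$(1-p)^{Q/m}\le\beta+\Pr\{\operatorname{Bin}(J,p)\le\varepsilon_0J\}.$$

Letting $J\to\infty$ and then $p\downarrow\varepsilon_0$ gives $(1-\varepsilon_0)^{Q/m}\le\beta$. This is the inequality $Q\ge mN^\star$. ∎
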